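# Delayed Contextual Bandits with General Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Realizable contextual bandits reduce to online regression: with $K$ actions, horizon $T$ and a square-loss oracle of regret $R$, the regret is $O(\sqrt{KTR})$. For delayed feedback, the reduction of Levy, Erez, Cohen and Mansour (2025) needs a stable oracle and misses their lower bound by a factor $\sqrt{d_{\max}}$, where $d_{\max}$ is the largest delay. We close this gap for oracles with a worst-case regret bound, without assuming stability. Our algorithm does not know the delays and has regret $O(\sqrt{KTR}+\min\{d_{\max}R,\sqrt{DR}\})$, where $D$ is the total delay. For a finite class $\mathcal F$, a constant delay $d$ thus costs $O(d\log|\mathcal F|)$, independently of the horizon. A lower bound matches our delay term for every first-in-first-out delay sequence. We also prove an additive delay bound for general decision making with adversarial contexts, in terms of the decision-estimation coefficient.

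## 1 Introduction

In a contextual bandit problem, a learner sees a context, chooses one of $K$ actions, and observes the loss of that action only. Under general function approximation, the mean loss belongs to a known class $\mathcal F$, which the learner accesses through an online regression oracle. Advertising, recommendation and clinical trials fit this model. In all of them, outcomes arrive long after the decisions that caused them.

Without delay, SquareCB (Foster and Rakhlin, 2020) has regret $O(\sqrt{KTR})$ against adversarial contexts. With a constant delay $d$, interleaving copies of it gives $O(\sqrt{(d+1)KTR})$. Levy et al. (2025) separated the delay from the number of actions. For first-in-first-out (FIFO) delays they proved
$$O\big(\sqrt{KTR}+\sqrt{d_{\max}D\beta}\big),$$
where $\beta$ bounds the sum of squared sup-norm changes of the oracle's predictor. For finite classes they gave an oracle with $R,\beta=O(\log|\mathcal F|)$, and a lower bound whose delay term is $\sqrt{D\log|\mathcal F|}$.

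This leaves a gap of $\sqrt{d_{\max}}$, and gives no guarantee for unstable oracles. Their variant of EXP4 attains $\sqrt{D\log|\mathcal F|}$, but it enumerates the policies. Under a constant delay, all of these delay terms grow like $\sqrt T$. We therefore ask:

> *What is the true price of delay in realizable contextual bandits, and is an ordinary regression oracle enough to attain it?*

**Our contributions.**

- We give an algorithm with regret $O(\sqrt{KTR}+\min\{d_{\max}R,\sqrt{DR}\})$, using $2K$ oracle predictions and at most two updates per decision. It feeds the oracle labels in $[-1,2]$. For oracles restricted to labels in $[0,1]$, a variant has regret $O(\sqrt{KTR}+\sqrt{DR})$ under FIFO delays. Either result closes the gap. For a finite class and constant delay, the first improves the best previous delay term from $\sqrt{dT\log|\mathcal F|}$ to $d\log|\mathcal F|$.

- We prove a lower bound for each delay sequence, through a combinatorial quantity $\Lambda_n$. Our algorithm matches it up to a constant factor on every FIFO sequence.

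- We extend the additive bound to general decision making with a finite model class, which includes structured bandits and episodic reinforcement learning. Here the delay term is optimal for non-FIFO sequences too, provided that contexts do not react to undelivered feedback.

### 1.1 Related Works

**Decentralized learning with curved losses.** Our approach comes from Qiu, Zhang and Wan (2026), in whose work communication delay multiplies only a logarithmic regret. They compare the executed, delayed decision with a current reference predictor, and use a surrogate made of a linear term and a square anchored at the executed decision. For linear regression, they interleave copies and clip predictions, so that each block's delay cost is at most a fixed cap times the increase of a log-determinant.

In a bandit problem, regression error is multiplied by an exploration parameter of order $\sqrt{KT/R}$, so their guarantee cannot simply be plugged in. Section 3 makes their reference predictor part of the algorithm and lets it choose the surrogates. Section 4 carries their clipping argument from log-determinants to log-partition functions.

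**Bandits with delayed feedback.** Interleaving is due to Weinberger and Ordentlich (2002) and Joulani et al. (2013). For adversarial losses, a delay term of order $\sqrt{dT}$ is unavoidable (Cesa-Bianchi et al., 2016). Writing off badly delayed rounds goes back to Thune et al. (2019), and subsampling pending rounds appears in Ryabchenko et al. (2025). Delay terms without polynomial dependence on $T$ are known for i.i.d. contexts (Dudík et al., 2011) and for linear and generalized linear models (Howson et al., 2023; Schlisselberg et al., 2026). We know of none for general classes with adversarial contexts.

**General function approximation.** We use the log-barrier form (Foster et al., 2020) of inverse gap weighting (Abe and Long, 1999). Section 4 builds on the decision-estimation coefficient of Foster et al. (2021) and on the Hellinger analysis of tempered posteriors (Zhang, 2006).

## 2 Preliminaries

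In round $t\in[T]=\{1,\dots,T\}$, an adversary chooses a context $x_t\in\mathcal X$. The learner draws $a_t$ from a distribution $p_t$ on $[K]$, where $K\ge2$. A loss $y_t\in[0,1]$ is drawn from an unknown law $\mathsf P(\cdot\mid x_t,a_t)$ and delivered at the end of round $t+d_t$.

The delays are fixed in advance and unknown to the learner. Truncating them changes no decision, so we assume $t+d_t\le T$. We write $D=\sum_td_t$ and $d_{\max}=\max_td_t$.

**Assumption 1.** The mean $f^\star(x,a)$ of $\mathsf P(\cdot\mid x,a)$ belongs to a given class $\mathcal F$ of functions $\mathcal X\times[K]\to[0,1]$.

The regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\Big(f^\star(x_t,a_t)-\min_af^\star(x_t,a)\Big).$$

**Assumption 2.** At least one of the following holds.

(a) The delays are FIFO, meaning that $t+d_t$ is nondecreasing. The context $x_t$ may depend on all earlier contexts, actions and losses.

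(b) The delays are arbitrary, and $x_t$ depends on $(a_s,y_s)$ only if $s+d_s<t$.

Case (a) is the setting of Levy et al. (2025). Case (b) includes every oblivious adversary.

An *oracle* is a deterministic algorithm that holds a predictor $\mathcal X\times[K]\to\mathbb R$ and updates it when trained on an example.

**Assumption 3.** For every $f\in\mathcal F$ and every sequence of at most $T$ examples $(x_i,a_i,z_i)$ with $z_i\in[-1,2]$, the oracle's online predictions $\hat z_i$ satisfy
$$\sum_i\big[(\hat z_i-z_i)^2-(f(x_i,a_i)-z_i)^2\big]\le R,$$
where $R\ge1$ is known.

This is the assumption of Foster and Rakhlin (2020) with a wider label range, which costs the usual oracles a constant factor. Exponential weights gives $R=8\log|\mathcal F|$, because the square loss is $1/8$-exp-concave on this range (Cesa-Bianchi and Lugosi, 2006). Online Newton Step gives $R=O(m\log T)$ for bounded $m$-dimensional linear classes (Hazan et al., 2007).

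Levy et al. require accuracy only on labels generated by the environment, and show that accuracy in their sense is not enough. They add stability. We instead use the guarantee on arbitrary sequences.

We measure a delay sequence as follows.

**Definition 1.** Let $P_u=\{s:s\le u\le s+d_s\}$ be the set of rounds pending during round $u$. Let $\sigma=\max_u|P_u|\le d_{\max}+1$. For an integer $n\ge1$, let
$$\Lambda_n=\max_{u_1,\dots,u_n\in[T]}|P_{u_1}\cup\dots\cup P_{u_n}|.$$

The number of pairs of rounds that are ever pending together is $\sum_u(|P_u|-1)=D$. Under FIFO, $P_u$ is an interval of integers ending at $u$. For a constant delay $d$, we have $\Lambda_n=\min\{T,n(d+1)\}$.

**Lemma 1.** We have $\Lambda_n\le\min\{n\sigma,\ n+\sqrt{2nD}\}$. Moreover, there are an integer $k\ge0$ and a set $S\subseteq[T]$ such that
$$|S\cap P_u|\le k\ \text{ for all }u,\qquad T-|S|+nk=\Lambda_n.$$

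For $v\in\mathbb R^K$ and $\gamma>0$, the *log-barrier distribution* $p=p_\gamma[v]$ is $p(a)=1/(\gamma(v(a)+\mu))$, where $\mu>-\min_av(a)$ is chosen so that $p$ sums to one. Its regret is Lipschitz in the prediction error.

**Lemma 2.** Let $p=p_\gamma[v]$. For every $f\in\mathbb R^K$,
$$\langle p,f\rangle-\min_af(a)\le\frac{2K}\gamma+2\max_a\Big\{|v(a)-f(a)|-\frac1{\gamma p(a)}\Big\}.$$

Appendix A proves both lemmas.

**Other notations.** We write $\Pi(z)=\max\{0,\min\{z,1\}\}$ for clipping and $\Delta(A)$ for the distributions on a finite set $A$. The current prediction of an oracle copy $\mathsf O$ is $\mathsf O(x,a)$. Logarithms are natural, and ties are broken by a fixed rule.

## 3 Delayed Contextual Bandits with a Regression Oracle

### 3.1 Upper Bound

The algorithm runs two kinds of oracle copies. A *reference copy* learns from all real feedback. Its total error is only $R$, but its prediction for a round is available only when that round's feedback arrives. The *acting copies* choose the actions. They learn from corrections issued by the reference copy.

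---

**Algorithm 1: SquareCB with a reference predictor**

**Input:** an oracle and $\gamma>0$.

**Initialization:** an untrained reference copy $\mathsf O_0$, and untrained acting copies $\mathsf O_1,\mathsf O_2,\dots$, all free and created when first needed.

**For** $t=1,\dots,T$:

1. Let $j(t)\ge1$ be the smallest index of a free acting copy. Mark that copy busy.
2. Observe $x_t$ and set $v_t(a)=\Pi(\mathsf O_{j(t)}(x_t,a))$ for all $a$.
3. Play $a_t\sim p_t=p_\gamma[v_t]$, and set $c_t(a)=1/(\gamma p_t(a))$.
4. For each $s$ with $s+d_s=t$, in increasing order:
   - Set $r_s(a)=\Pi(\mathsf O_0(x_s,a))$ for all $a$. Then train $\mathsf O_0$ on $(x_s,a_s,y_s)$.
   - Choose $b_s\in\arg\max_a\{|v_s(a)-r_s(a)|-\frac23c_s(a)\}$.
   - If $r_s(b_s)>v_s(b_s)$, train $\mathsf O_{j(s)}$ on $(x_s,b_s,2)$. If $r_s(b_s)<v_s(b_s)$, train it on $(x_s,b_s,-1)$.
   - Mark $\mathsf O_{j(s)}$ free.

---

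- **Step 1: Acting.** The chosen copy stays frozen until its round's feedback arrives. Each acting copy therefore faces an undelayed regression problem.

- **Step 2: Locating the Error.** The reference finds the action with the largest disagreement beyond what exploration already pays for. This action need not have been played.

- **Step 3: Correcting with an Extreme Label.** For the label $2$ and executed prediction $v$,
$$(f-2)^2-(v-2)^2=-2(2-v)(f-v)+(f-v)^2.$$
This is a linear loss plus a square anchored at $v$. An error of size $\delta$ therefore uses up order $\delta$ of the copy's regret budget, whereas a truthful label would use only $\delta^2$.

**Theorem 1.** Under Assumptions 1–3, Algorithm 1 with $\gamma=\frac23\sqrt{KT/R}$ satisfies
$$\mathbb E[\mathrm{Reg}_T]\le6\sqrt{KTR}+\min\big\{\sigma R,\ R+2\sqrt{DR}\big\}.$$
If the delays are FIFO, it also satisfies
$$\mathbb E[\mathrm{Reg}_T]\le6\sqrt{KTR}+\Lambda_{\lceil R\rceil}.$$

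For a constant delay $d$, the bound is $6\sqrt{KTR}+(d+1)R$. Delays up to order $\sqrt{KT/R}$ thus leave the undelayed rate unchanged.

The $\sqrt{DR}$ rate does not need the wider label range. Appendix B.1 obtains it with a single acting copy, trained on a random subset of the reference's predictions.

**Proposition 1.** Suppose that Assumptions 1 and 2(a) hold, and that Assumption 3 holds only for labels in $[0,1]$. There is an algorithm that uses two oracle copies, does not know the delays, and satisfies
$$\mathbb E[\mathrm{Reg}_T]\le8\sqrt{KTR}+8\sqrt{DR}.$$

### 3.2 Analysis of Algorithm 1

The argument rests on three lemmas, proved together with the theorem in Appendix B. Define
$$\varepsilon_t(a)=|r_t(a)-f^\star(x_t,a)|,\qquad e_t=\sum_ap_t(a)\varepsilon_t(a)^2,\qquad\delta_t=|v_t(b_t)-r_t(b_t)|.$$
Let $\mathrm{reg}_t=\langle p_t,f^\star(x_t,\cdot)\rangle-\min_af^\star(x_t,a)$, so that $\mathbb E[\mathrm{Reg}_T]=\mathbb E\sum_t\mathrm{reg}_t$.

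First, the delay does not affect the accuracy of the reference.

**Lemma 3.** $\mathbb E\sum_te_t\le R$.

Second, the regret of a round is controlled by the disagreement at the single action $b_t$.

**Lemma 4.** For all $t$ and $a$, we have $\varepsilon_t(a)\le\frac13c_t(a)+\frac34\gamma e_t$. Consequently,
$$\mathrm{reg}_t\le\frac{2K}\gamma+\frac32\gamma e_t+2\delta_t-\frac43c_t(b_t).$$

Third, this disagreement is paid for by the acting copy's regression regret. Let $G_t$ be the square loss of $\mathsf O_{j(t)}$ on the example from round $t$, minus the square loss of $f^\star$ on it. Set $G_t=0$ if no example is issued.

**Lemma 5.** $G_t\ge2\delta_t-4\varepsilon_t(b_t)$.

Lemma 5 and the first part of Lemma 4 give $2\delta_t\le G_t+\frac43c_t(b_t)+3\gamma e_t$. Hence
$$\mathrm{reg}_t\le\frac{2K}\gamma+\frac92\gamma e_t+G_t.\tag{1}$$
The large factor $\gamma$ multiplies only the error of the reference. The terms $G_t$ sum to at most $R$ for each acting copy, and their coefficient is one. This is why the delay enters additively.

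### 3.3 Lower Bound

**Theorem 2.** For every delay sequence, $K\ge2$ and $n\ge1$, there are a class with $|\mathcal F|=2^n$ and a fixed context sequence with the following property. Every algorithm, even one that knows the delays, has $\mathbb E[\mathrm{Reg}_T]\ge\Lambda_n/2$ for some $f^\star\in\mathcal F$.

The proof, in Appendix B.2, is the usual block construction adapted to the given sequence. It hides one independent bit in each of $n$ sets of simultaneously pending rounds.

The class has an oracle with $R\le6n$, and $\Lambda_{6n}\le6\Lambda_n$. So the delay term in Theorem 1 is optimal up to a constant for every FIFO sequence. The term $\sqrt{KT\log|\mathcal F|}$ is needed, up to $\sqrt{\log K}$, even without delay (Agarwal et al., 2012).

To recover the lower bound in terms of $D$, take $n$ consecutive blocks of length $m$. Deliver each block's feedback at its end, and give all other rounds zero delay. Then $D=nm(m-1)/2$ and $\Lambda_n=nm\ge\sqrt{2nD}$. Thus $\sqrt{D\log|\mathcal F|}$ is the price of delay concentrated in a few bursts, and evenly spread delay can be much cheaper.

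## 4 Delayed General Decision Making

Now let $y_t$ be an arbitrary observation, such as a trajectory in a Markov decision process. The action set $\mathcal A$ is finite, but its size will not enter the bound. The class $\mathcal F$ is a finite set of models containing the true model $f^\star$. Each model specifies mean losses $f(x,a)\in[0,1]$, and regret is defined as before.

**Assumption 4.** There are known scores $\ell_f(x,a,y)$ and known discrepancies $h_{x,a}(f,f')\in[0,1]$ such that each $\sqrt{h_{x,a}}$ is a pseudometric on $\mathcal F$. For $y\sim\mathsf P(\cdot\mid x,a)$, the variable $Z(f)=\exp(\ell_{f^\star}(x,a,y)-\ell_f(x,a,y))$ satisfies
$$\mathbb E[Z(f)]\le1-h_{x,a}(f,f^\star),\qquad\mathbb E[Z(f)^2]\le1.$$

Two standard choices qualify, as checked in Appendix C:

- If the models specify densities $m_f$, take $\ell_f=-\frac12\log m_f$ and $h=\frac12\int(\sqrt{m_f}-\sqrt{m_{f'}})^2$.
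- In the setting of Section 2, take $\ell_f=(f(x,a)-y)^2$ and $h=\frac13(f(x,a)-f'(x,a))^2$.

Write $h_{x,p}=\mathbb E_{a\sim p}h_{x,a}$ and $g_f(x,p)=\mathbb E_{a\sim p}f(x,a)-\min_af(x,a)$. Up to the normalization of $h$, the decision-estimation coefficient with a randomized reference model (Foster et al., 2021) is
$$\mathrm{dec}_\gamma=\sup_x\ \sup_{\nu\in\Delta(\mathcal F)}\ \min_{p\in\Delta(\mathcal A)}\ \max_{f\in\mathcal F}\Big\{g_f(x,p)-\gamma\,\mathbb E_{f'\sim\nu}h_{x,p}(f,f')\Big\}.$$
Taking $\nu$ to be a point mass shows that $\mathrm{dec}_\gamma\ge0$.

---

**Algorithm 2: Clipped estimation-to-decisions**

**Input:** $\gamma>0$.

**For** $t=1,\dots,T$:

1. Set $q_t(f)\propto\exp\big(-\sum_{s:\,s+d_s<t}\ell_f(x_s,a_s,y_s)\big)$.
2. Observe $x_t$ and play $a_t\sim p_t$, where
$$p_t\in\arg\min_p\max_f\Big\{g_f(x_t,p)-4\,\mathbb E_{f'\sim q_t}\min\{1,\gamma h_{x_t,p}(f,f')\}\Big\}.$$

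---

- **Step 1: Estimation.** The learner keeps exponential weights on whatever feedback has arrived.

- **Step 2: Clipped Exploration.** The credit for distinguishing two models is capped. Models that pending feedback is about to refute can then distort the objective only in proportion to their weight. The program is convex, but it enumerates $\mathcal F$, so this algorithm is not oracle-efficient.

**Theorem 3.** Under Assumptions 2 and 4, if $|\mathcal F|\le2^n$, Algorithm 2 satisfies
$$\mathbb E[\mathrm{Reg}_T]\le T\,\mathrm{dec}_\gamma+8\gamma\log|\mathcal F|+16\Lambda_n.$$

Up to constants, the first two terms are the undelayed bound of Foster et al. (2021). For contextual bandits, $\mathrm{dec}_\gamma\le3K/\gamma$. Taking $\gamma=\sqrt{KT/\log|\mathcal F|}$ gives regret at most $11\sqrt{KT\log|\mathcal F|}+16\Lambda_n$, whose delay term matches Theorem 2 for every delay sequence. We leave open the case excluded by Assumption 2: non-FIFO delays together with contexts that react to undelivered outcomes.

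### 4.1 Analysis of Algorithm 2

There are two ingredients, both proved in Appendix C. The first says that clipping costs only a constant factor.

**Lemma 6.** For every $x$ and $q\in\Delta(\mathcal F)$, there is $p\in\Delta(\mathcal A)$ such that, for all $f\in\mathcal F$,
$$g_f(x,p)\le\mathrm{dec}_\gamma+4\,\mathbb E_{f'\sim q}\min\{1,\gamma h_{x,p}(f,f')\}.$$

We take a median-like center of $q$ as the reference model, as in robust estimation in metric spaces (Hsu and Sabato, 2016). The metric depends on $p$, and $p$ depends on the center, so we choose them together by a fixed point.

The second ingredient charges the delay to a log-partition function. Write $h_t(f)=h_{x_t,p_t}(f,f^\star)$.

**Lemma 7.** If $S\subseteq[T]$ is fixed and $|S\cap P_u|\le k$ for all $u$, then
$$\mathbb E\sum_{t\in S}\mathbb E_{f\sim q_t}\min\{1,\gamma h_t(f)\}\le(2\gamma+4k)\log|\mathcal F|.$$

Because of the cap, $\gamma$ and $k$ appear as a sum. Choosing $S$ by Lemma 1 then gives the theorem.

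## A Auxiliary Lemmas

We use the following theorem of Greene and Kleitman (1976). In a finite partially ordered set, the largest size of a union of $n$ antichains equals the minimum of $\sum_{C\in\mathcal C}\min\{|C|,n\}$ over all partitions $\mathcal C$ into chains.

**Proof of Lemma 1.** The bound $n\sigma$ is immediate. Split a maximizing union into disjoint sets $B_i\subseteq P_{u_i}$. Any two rounds in the same $B_i$ are pending together, so $\sum_i\binom{|B_i|}2\le D$. Hence $\sum_i(|B_i|-1)_+^2\le2D$, and Cauchy–Schwarz gives $\Lambda_n\le n+\sqrt{2nD}$.

For the second claim, order the rounds by $s\prec t$ if $s+d_s<t$. Each $P_u$ is an antichain, and an antichain whose latest round is $u$ lies in $P_u$. Thus $\Lambda_n$ is the largest size of a union of $n$ antichains.

Take a minimizing chain partition. Let $k$ be the number of its chains with at least $n$ elements, and let $S$ be their union. Then $\Lambda_n=nk+T-|S|$. Each chain meets $P_u$ at most once, so $|S\cap P_u|\le k$. ∎

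**Proof of Lemma 2.** Put $c(a)=1/(\gamma p(a))=v(a)+\mu$, so that $\langle p,c\rangle=K/\gamma$. Let $M=\max_a\{|v(a)-f(a)|-c(a)\}$ and let $a^\star$ minimize $f$. Then
$$\langle p,v\rangle-v(a^\star)=\frac K\gamma-c(a^\star),\qquad\langle p,f-v\rangle\le M+\frac K\gamma,\qquad v(a^\star)-f(a^\star)\le M+c(a^\star).$$
Adding the three relations proves the lemma. ∎

We also use the following observation.

**Deferred draws.** Under Assumption 2(b), neither the adversary nor Algorithms 1 and 2 use $(a_s,y_s)$ before round $s$ is processed on delivery. We may therefore postpone drawing $a_s\sim p_s$ and $y_s\sim\mathsf P(\cdot\mid x_s,a_s)$ until that moment. This does not change the joint law of the process.

## B Omitted Details from Section 3

**Proof of Lemma 3.** Clipping does not increase the square loss against a label in $[0,1]$. The guarantee of $\mathsf O_0$ therefore gives
$$\sum_t\big[(r_t(a_t)-y_t)^2-(f^\star(x_t,a_t)-y_t)^2\big]\le R.$$
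We claim that, given $(x_t,p_t,r_t)$, we have $a_t\sim p_t$ and $y_t\sim\mathsf P(\cdot\mid x_t,a_t)$.

Under Assumption 2(a), $r_t$ is computed by a copy trained on exactly rounds $1,\dots,t-1$. So all three quantities are determined before $a_t$ is drawn. Under Assumption 2(b), the claim follows from deferred draws, since $r_t$ is computed before $(a_t,y_t)$ is used.

In either case, the $t$-th summand has conditional expectation $e_t$. ∎

**Proof of Lemma 4.** By the AM–GM inequality,
$$\varepsilon_t(a)\le\frac1{3\gamma p_t(a)}+\frac{3\gamma}4p_t(a)\varepsilon_t(a)^2\le\frac13c_t(a)+\frac34\gamma e_t.$$
By the triangle inequality and the choice of $b_t$, every $a$ then satisfies
$$
\begin{aligned}
|v_t(a)-f^\star(x_t,a)|-c_t(a)&\le|v_t(a)-r_t(a)|-\tfrac23c_t(a)+\tfrac34\gamma e_t\\
&\le\delta_t-\tfrac23c_t(b_t)+\tfrac34\gamma e_t.
\end{aligned}
$$
Now apply Lemma 2. ∎

**Proof of Lemma 5.** Abbreviate $v=v_t(b_t)$, $r=r_t(b_t)$, $f=f^\star(x_t,b_t)$ and $\varepsilon=\varepsilon_t(b_t)$. Let $\hat v$ be the unclipped prediction of $\mathsf O_{j(t)}$ at $(x_t,b_t)$ when round $t$ is processed. This copy has been frozen since round $t$, so $v=\Pi(\hat v)$.

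If $r>v$, then $v<1$, so $\hat v\le v$. Hence
$$G_t=(2-\hat v)^2-(2-f)^2\ge(f-v)(4-v-f)\ge(\delta_t-\varepsilon)(4-v-f).$$
If $r<v$, then $v>0$, so $\hat v\ge v$. Hence
$$G_t=(1+\hat v)^2-(1+f)^2\ge(v-f)(2+v+f)\ge(\delta_t-\varepsilon)(2+v+f).$$
In both cases the last factor lies in $[2,4]$, which gives $G_t\ge2\delta_t-4\varepsilon$. If $r=v$, then $G_t=\delta_t=0$. ∎

**Proof of Theorem 1.** Let $\mathcal T_j=\{t:j(t)=j\}$. These sets depend only on the delays. Assumption 3 gives $\sum_{t\in\mathcal T_j}G_t\le R$ on every sample path. Also $\mathrm{reg}_t\le1$, and the first two terms on the right of (1) are nonnegative. Therefore
$$\sum_{t\in\mathcal T_j}\mathrm{reg}_t\le\sum_{t\in\mathcal T_j}\Big(\frac{2K}\gamma+\frac92\gamma e_t\Big)+\min\{|\mathcal T_j|,R\}.$$
Put $Q=\sum_j\min\{|\mathcal T_j|,R\}$. Summing over $j$ and using Lemma 3,
$$\mathbb E[\mathrm{Reg}_T]\le\frac{2KT}\gamma+\frac92\gamma R+Q=6\sqrt{KTR}+Q.$$

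It remains to bound $Q$. Let $S_k=\{t:j(t)\le k\}$. For every integer $k\ge0$,
$$Q\le kR+T-|S_k|.\tag{2}$$
At the start of round $t$, exactly $|P_t|-1$ copies are busy, so $j(t)\le|P_t|$. Taking $k=\sigma$ in (2) gives $Q\le\sigma R$.

If $t\notin S_k$, then $|P_t|-1\ge k$. So $T-|S_k|\le D/k$ for $k\ge1$. Taking $k=\lfloor\sqrt{D/R}\rfloor+1$ gives $Q\le R+2\sqrt{DR}$.

Finally, suppose that the delays are FIFO. Take $S$ and $k$ from Lemma 1 with $n=\lceil R\rceil$. We show by induction on $t$ that $|S_k\cap[t]|\ge|S\cap[t]|$, the case $t=0$ being trivial.

- If $t\in S_k$, this follows from the claim for $t-1$.
- If $t\notin S_k$, copies $1,\dots,k$ are all busy at the start of round $t$. So the interval $P_t=\{i,\dots,t\}$ contains $k$ rounds of $S_k$ and at most $k$ rounds of $S$. The claim for $i-1$ completes the step.

Thus $|S_k|\ge|S|$, and (2) gives $Q\le nk+T-|S|=\Lambda_n$. ∎

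### B.1 Oracles with Labels in $[0,1]$

**Proof of Proposition 1.** Keep $\gamma$, the reference copy, and the rules for $p_t$ and $b_t$ from Algorithm 1. Compute every $v_t$ from a single acting copy, trained as follows.

Let $\omega_s=\max_{s\le u\le s+d_s}|P_u|$, which is known when round $s$ is processed. At that moment, toss a coin $\xi_s$ with fresh randomness and success probability
$$\kappa_s=\min\{p_s(b_s),\ 1/(2\omega_s)\}.$$
Let $I_s$ indicate that $\xi_s=1$ and $\xi_i=0$ for all $i\in P_s\setminus\{s\}$. If $I_s=1$, train the acting copy on $(x_s,b_s,r_s(b_s))$. Lemmas 3 and 4 hold with the same proofs.

*The acting copy's error.* Under FIFO, $P_s\setminus\{s\}$ is exactly the set of rounds processed after $v_s$ is computed and before $s$ is processed. So if $I_s=1$, the acting copy has not changed since it produced $v_s$. Clipping does not increase its loss, and its guarantee gives
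$$\sum_sI_s\big(\delta_s^2-\varepsilon_s(b_s)^2\big)\le R.\tag{3}$$

Condition on $x_s$, on all earlier contexts, actions and losses, and on the coins tossed before round $s$. This determines $v_i,p_i,r_i,b_i,\kappa_i$ for all $i\le s$. The coins of the rounds in $P_s$ have not yet been tossed. Hence the conditional mean of $I_s$ is
$$\kappa_s\prod_{i\in P_s\setminus\{s\}}(1-\kappa_i).$$
Each $i\in P_s$ has $\omega_i\ge|P_s|$, so this mean lies in $[\kappa_s/2,\kappa_s]$. Since $\kappa_s\varepsilon_s(b_s)^2\le e_s$, taking expectations in (3) and using Lemma 3 yields
$$\mathbb E\sum_s\kappa_s\delta_s^2\le4R.$$

*The regret.* Put $\lambda=\frac34\gamma+\sqrt{D/R}$. By AM–GM and $1/\kappa_s\le1/p_s(b_s)+2\omega_s$,
$$2\delta_s\le\lambda\kappa_s\delta_s^2+\frac1{\lambda\kappa_s}\le\lambda\kappa_s\delta_s^2+\frac43c_s(b_s)+\frac{2\omega_s}\lambda.$$
At least $\omega_s-1$ other rounds are at some time pending together with $s$, so $\sum_s\omega_s\le T+2D$. Lemmas 3 and 4 now give
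$$
\begin{aligned}
\mathbb E[\mathrm{Reg}_T]&\le\frac{2KT}\gamma+\frac32\gamma R+4\lambda R+\frac{2T+4D}\lambda\\
&\le6\sqrt{KTR}+4\sqrt{TR/K}+8\sqrt{DR}.
\end{aligned}
$$
The proposition follows because $K\ge2$. ∎

### B.2 Omitted Details in Section 3.3

**Proof of Theorem 2.** Choose disjoint sets $B_i\subseteq P_{u_i}$, for $i\in[n]$, of total size $\Lambda_n$. Let $x_t=i$ for $t\in B_i$, and $x_t=0$ in all other rounds. For $\theta\in\{1,2\}^n$, define
$$f_\theta(0,a)=0,\qquad f_\theta(i,a)=\mathbf 1\{a\ne\theta_i\}\quad(i\in[n]).$$
Let losses equal their means, and draw $\theta$ uniformly.

For $s,t\in B_i$, we have $s+d_s\ge u_i\ge t$. So no loss from $B_i$ is delivered before any decision in $B_i$, and these decisions are independent of $\theta_i$. Each has expected regret at least $1/2$. The regret averaged over $\theta$ is therefore at least $\Lambda_n/2$, and some $\theta$ attains the average. ∎

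## C Omitted Details from Section 4

**The two examples.** For densities, $Z(f)=\sqrt{m_f/m_{f^\star}}$. Thus $\mathbb EZ(f)=\int\sqrt{m_fm_{f^\star}}=1-h$ and $\mathbb EZ(f)^2\le1$.

For the square score, put $z=f(x,a)-f^\star(x,a)$. Then $\log Z(f)=-z^2+2z(y-f^\star(x,a))$, and Hoeffding's lemma gives
$$\mathbb EZ(f)^\eta\le\exp\big(-(\eta-\eta^2/2)z^2\big).$$
Take $\eta=1$ and $\eta=2$, and use $e^{-z^2/2}\le1-z^2/3$ for $|z|\le1$.

To bound $\mathrm{dec}_\gamma$ in this example, let $v=\mathbb E_{f'\sim\nu}f'(x,\cdot)$ and $p=p_{2\gamma/3}[v]$. Lemma 2, AM–GM and Jensen's inequality give
$$g_f(x,p)\le\frac{3K}\gamma+\frac\gamma3\sum_ap(a)(v(a)-f(x,a))^2\le\frac{3K}\gamma+\gamma\,\mathbb E_{f'\sim\nu}h_{x,p}(f,f').$$

**Proof of Lemma 6.** Suppress $x$, and set $\phi_p(f)=\mathbb E_{f'\sim q}\min\{1,\gamma h_p(f,f')\}$. Define
$$
\begin{aligned}
A(\nu)&=\{p:\ g_f(p)\le\mathrm{dec}_\gamma+\gamma\,\mathbb E_{f'\sim\nu}h_p(f,f')\text{ for all }f\},\\
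N(p)&=\arg\min_{\nu\in\Delta(\mathcal F)}\mathbb E_{f\sim\nu}\phi_p(f).
\end{aligned}
$$
Both sets are nonempty and convex, and by continuity both correspondences have closed graphs. Apply Kakutani's fixed-point theorem to $(p,\nu)\mapsto A(\nu)\times N(p)$ on $\Delta(\mathcal A)\times\Delta(\mathcal F)$. We obtain $p\in A(\nu)$ with $\nu$ supported on minimizers of $\phi_p$.

Fix $f$. If $4\phi_p(f)\ge1$, the claim follows from $g_f(p)\le1$ and $\mathrm{dec}_\gamma\ge0$.

Suppose instead that $4\phi_p(f)<1$. By Minkowski's inequality, $\sqrt{h_p}$ is a pseudometric, and hence so is $\min\{1,\sqrt{\gamma h_p}\}$. Let $\bar f$ be in the support of $\nu$. Square the triangle inequality through $f'$ and average over $f'\sim q$ to get
$$\min\{1,\gamma h_p(f,\bar f)\}\le2\phi_p(f)+2\phi_p(\bar f)\le4\phi_p(f)<1.$$
Thus $\gamma h_p(f,\bar f)\le4\phi_p(f)$ for every such $\bar f$. The claim follows from $p\in A(\nu)$. ∎

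**Proof of Lemma 7.** If $k=0$, then $S$ is empty, so assume $k\ge1$. Let $Z_t(f)$ be the variable of Assumption 4 in round $t$. Then $Z_t(f^\star)=1$ and $q_t(f)\propto\prod_{s:\,s+d_s<t}Z_s(f)$.

*Case (a): FIFO delays.* Define the undelayed reference weights
$$V_t=\sum_f\prod_{s<t}Z_s(f),\qquad\rho_t(f)=\frac1{V_t}\prod_{s<t}Z_s(f).$$
We have $V_1=|\mathcal F|$, $V_t\ge1$ and $\mathbb EV_t\le|\mathcal F|$. So $\iota_t=\mathbb E\log(V_t/V_{t+1})$ is finite. Since $V_{t+1}/V_t=\mathbb E_{f\sim\rho_t}Z_t(f)$, conditional Jensen and Assumption 4 give
$$\iota_t\ge\mathbb E\,\mathbb E_{f\sim\rho_t}h_t(f)\ge0,\qquad\sum_t\iota_t\le\log|\mathcal F|.\tag{4}$$

Fix $t$ and write $P_t=\{i,\dots,t\}$, so that $q_t=\rho_i$. Let $Y(f)=\prod_{s=i}^{t-1}Z_s(f)$, and write $\langle\cdot\rangle$ for the average over $f\sim q_t$. Then $\langle Y\rangle=V_t/V_i$. Hölder's inequality gives $\langle Y\rangle\le\langle\sqrt Y\rangle^{2/3}\langle Y^2\rangle^{1/3}$, so
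$$B:=\sum_f\sqrt{q_t(f)\rho_t(f)}=\frac{\langle\sqrt Y\rangle}{\sqrt{\langle Y\rangle}}\ge\frac{\langle Y\rangle}{\sqrt{\langle Y^2\rangle}}.$$
Consequently,
$$H_t^2:=\sum_f\big(\sqrt{q_t(f)}-\sqrt{\rho_t(f)}\big)^2=2(1-B)\le-2\log B\le2\log\frac{V_i}{V_t}+\log\langle Y^2\rangle.$$
The distribution $\rho_i$ is determined before round $i$. Iterating the second-moment condition of Assumption 4 therefore gives $\mathbb E\langle Y^2\rangle\le1$. By Jensen's inequality, $\mathbb EH_t^2\le2\sum_{s=i}^{t-1}\iota_s$.

Pointwise, $q_t\le2\rho_t+2(\sqrt{q_t}-\sqrt{\rho_t})^2$. Multiply this by $\min\{1,\gamma h_t\}$, bounding the minimum by $\gamma h_t$ in the first term and by $1$ in the second. With (4), we obtain
$$\mathbb E\,\mathbb E_{f\sim q_t}\min\{1,\gamma h_t(f)\}\le2\gamma\iota_t+4\sum_{s\in P_t\setminus\{t\}}\iota_s.$$
Sum over $t\in S$. A given $s$ appears in the last sum only when $s<t\le s+d_s$. By FIFO, all such $t$ lie in $P_{s+d_s}$, so at most $k$ of them belong to $S$. Now (4) gives the claim.

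*Case (b): arbitrary delays.* Use deferred draws, so that each round consists of an *issue*, which fixes $x_t$ and $p_t$, and a later *delivery*, which draws $(a_t,y_t)$. Put
$$w_t(f)=\frac{\mathbf 1\{t\in S\}\min\{1,\gamma h_t(f)\}}{\gamma+2k}.$$
Then $w_t\le h_t$ and $w_t\le1/(2k)$. After each issue or delivery, consider
$$W=\sum_f\ \prod_{s\text{ delivered}}Z_s(f)\prod_{s\text{ issued but undelivered}}(1-w_s(f)).$$
Initially $W=|\mathcal F|$. At all times $W\ge1$, because the term of $f^\star$ equals $1$.

The delivery of round $s$ replaces $1-w_s(f)$ by $Z_s(f)$, whose conditional mean is at most $1-h_s(f)\le1-w_s(f)$. By Jensen's inequality, a delivery does not increase $\mathbb E\log W$.

The issue of round $t$ multiplies $W$ by $1-\mathbb E_{f\sim\tilde q_t}w_t(f)$, where
$$\tilde q_t(f)\propto q_t(f)\prod_{s\in P_t\setminus\{t\}}(1-w_s(f)).$$
At most $k$ factors in this product differ from $1$, so it lies in $[1/2,1]$. Hence $\tilde q_t\ge q_t/2$, and $\log W$ decreases by at least $\frac12\mathbb E_{f\sim q_t}w_t(f)$.

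Summing over all issues and deliveries gives $\mathbb E\sum_t\mathbb E_{f\sim q_t}w_t(f)\le2\log|\mathcal F|$. Multiplying by $\gamma+2k$ proves the lemma. ∎

**Proof of Theorem 3.** Take $S$ and $k$ from Lemma 1. Each round outside $S$ has regret at most $1$. For $t\in S$, the choice of $p_t$ and Lemma 6 give
$$g_{f^\star}(x_t,p_t)\le\mathrm{dec}_\gamma+4\,\mathbb E_{f\sim q_t}\min\{1,\gamma h_t(f)\}.$$
By Lemma 7 and $\log|\mathcal F|\le n$,
$$
\begin{aligned}
\mathbb E[\mathrm{Reg}_T]&\le T\,\mathrm{dec}_\gamma+8\gamma\log|\mathcal F|+16kn+T-|S|\\
&\le T\,\mathrm{dec}_\gamma+8\gamma\log|\mathcal F|+16\Lambda_n.
\end{aligned}
$$
∎
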